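\documentclass[10pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title[Entire functions of generalized Linnik densities]{Existence, growth and zeros of the entire functions representing multivariate generalized Linnik densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the probability density on $\mathbb{R}^n$ with characteristic function $(1+\Vert\boldsymbol t\Vert^{\alpha})^{-\nu}$, where $0<\alpha<2$ and $\nu>0$. We prove that it can be represented in terms of entire functions if and only if $\alpha$ is rational or
\[
R=\liminf_{p\to\infty,\ p\equiv n\,(\mathrm{mod}\,2)}\ \frac pe\,\operatorname{dist}\Bigl(\frac p\alpha-\nu,\mathbb{Z}\Bigr)^{1/p}
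\]
is infinite. For irrational $\alpha$, the number $R$ is the exact radius of convergence of the expansion of the density at the origin, and the two power series in this expansion have natural boundaries when $0<R<\infty$. When $R=\infty$ we find their orders. If the orders are finite, we show that their zeros are equidistributed in angle, in the sense of the integrated counting function. Under Diophantine conditions which hold for almost all parameters, we count the zeros in sectors with a power saving in the error. We also determine the critical logarithmic Hausdorff gauge of the set of exceptional $\alpha$.
\end{abstract}
\maketitle

\section{Introduction}

The distributions with characteristic function $(1+|t|^\alpha)^{-1}$ go back to a paper of Linnik \cite{Lin} from 1953. Positive powers of this function occur in the work of Pakes \cite{Pak}, and a multivariate version in that of Anderson \cite{And}. The two extensions are combined in
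\[
\varphi_{\alpha,\nu,n}(\boldsymbol t)=\frac1{(1+\Vert\boldsymbol t\Vert^\alpha)^\nu},\qquad \alpha\in(0,2],\quad \nu>0,\quad \boldsymbol t\in\mathbb{R}^n .
\]
The corresponding density is radial, and we write it as $q_{\alpha,\nu,n}(\Vert\mathbf x\Vert)$. It is also the spectral density of the generalized Cauchy covariance model of Gneiting and Schlather \cite{GS}. For $\alpha=2$ it is given by a Bessel function, so we assume throughout that $\alpha<2$.

Kotz, Ostrovskii and Hayfavi \cite{KOH} discovered, for $n=\nu=1$, that the analytic structure of the density depends on the arithmetic of $\alpha$. Their analysis was carried over to $n\ge2$ by Ostrovskii \cite{Ost}, and to asymmetric and generalized univariate laws by Erdo\u gan and Ostrovskii \cite{Erd,ErdO}. Lim and Teo \cite{LT} treated general $(\alpha,\nu,n)$. They expanded $q_{\alpha,\nu,n}(r)$ at the origin by means of a power series $A_1$ in $r^\alpha$, a power series $A_2$ in $r^2$ and, for some parameters, logarithmic terms. They proved that this gives a representation by entire functions if $\alpha$ is rational, or if $\nu$ is rational and $\alpha$ is not a Liouville number. They also showed that for each rational $\nu$ both series diverge for a dense set of $\alpha$. Their results leave undecided the remaining Liouville numbers, and all pairs with both $\alpha$ and $\nu$ irrational. A similar difficulty arises for the supremum of a stable process, where Hubalek and Kuznetsov \cite{HK} proved convergence for irrational indices outside a small subset of the Liouville numbers.

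In this paper we decide all the cases. For irrational $\alpha$, we show that both series converge for $r<R$ and diverge for $r>R$, where $R$ is the explicit quantity \eqref{inv} below, and that they have natural boundaries if $0<R<\infty$. When $R<\infty$, no finite combination of powers, logarithms and entire functions of positive powers of $r$ represents the density (Theorems \ref{radius} and \ref{criterion}). Every value of $R$ occurs, for each fixed $\nu$ and also for each fixed irrational $\alpha$. The criterion involves the dimension only through its parity, and the parity can change the answer. Radii of convergence of power series with sines in the denominators are a classical subject, see \cite{HL,DLPS} and \cite[Lemma B.3]{CDDM}, and our computation of $R$ is of the same kind.

The larger part of the paper describes the entire functions themselves, for irrational $\alpha$ with $R=\infty$. In the cases where \cite{LT} gives the orders of $A_1$ and $A_2$, they are $1/\alpha$ and $1/2$. We show that every larger order occurs as well. Whenever the orders are finite, the zeros are equidistributed in angle in the sense of the integrated counting function, and we determine exactly when their number is asymptotic to a power of the radius (Theorem \ref{zeros}). Under Diophantine conditions we obtain an error term (Theorem \ref{error}). We do not determine the distribution of zeros when the orders are infinite.

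Angular distribution of zeros has been studied for Taylor series with uniformly almost periodic multipliers by Levin \cite[Chapter VI]{Lev}, with the multipliers $e^{2\pi i\theta m^2}$ by Eremenko and Ostrovskii \cite{EO}, and through autocorrelations of the multipliers by Benatar, Borichev, Nishry and Sodin \cite{BNS,BBS}. The multipliers met here are $1/\sin\pi(\theta m+\gamma)$. They are unbounded and have infinite mean square. From \cite{EO} we take the idea of using a functional equation to carry a lower bound along the orbit of an irrational rotation. A separate argument is needed at the radii where exponentially small denominators dominate the series.

\section{The expansion of $q_{\alpha,\nu,n}(r)$ at the origin}

Except in Theorem \ref{criterion}, $\alpha\in(0,2)$ is irrational from now on. We write $\langle x\rangle$ for the distance from $x$ to $\mathbb{Z}$. The letters $c,C$ denote positive constants which may change from line to line. For integers $l,j\ge0$ put
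\begin{equation}\label{xy}
x_l=\frac{\alpha(\nu+l)-n}2,\qquad y_j=\frac{n+2j}\alpha-\nu,\qquad\text{so that}\quad x_l-j=-\frac\alpha2(y_j-l).
\end{equation}
The two series are
\begin{align*}
A_1(z)&=\sum_{l\ge0}\frac{(-1)^l\,\Gamma(\nu+l)\Gamma(-x_l)}{2^{\alpha l}\,l!\,\Gamma(x_l+\frac n2)}z^l,\\
A_2(z)&=\frac2\alpha\sum_{j\ge0}\frac{(-1)^j\,\Gamma(\nu+y_j)\Gamma(-y_j)}{4^j\,j!\,\Gamma(j+\frac n2)}z^j .
\end{align*}
At most one pair $(j_0,l_0)$ satisfies $x_{l_0}=j_0$. If it exists, the terms $l=l_0$ and $j=j_0$ are omitted. We need the following result of Lim and Teo \cite[Propositions 3.9 and 4.1]{LT}.

\begin{proposition}\label{known}
There is a function $T(r)$, of the form $r^{2j_0}(b_0+b_1\log r)$ if $(j_0,l_0)$ exists and zero otherwise, such that
\begin{equation}\label{exp}
2^n\pi^{n/2}\Gamma(\nu)\,q_{\alpha,\nu,n}(r)=(r/2)^{\alpha\nu-n}A_1(r^\alpha)+A_2(r^2)+T(r)
\end{equation}
holds in each of the following senses.\\
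I. It is an asymptotic expansion as $r\to0$.\\
II. For every $r>0$, the left side is the limit as $K\to\infty$ of the right side truncated to $l<K$ and $n+2j\le\alpha(\nu+K-\frac12)$.
\end{proposition}

The index $p$ will always run through $n,n+2,n+4,\dots$. Put $\delta_p=\langle p/\alpha-\nu\rangle$, which vanishes for at most one $p$, and define
\begin{equation}\label{inv}
R=\liminf_{p\to\infty}\frac pe\,\delta_p^{1/p},\qquad
\kappa=\limsup_{p\to\infty}\frac{\log(1/\delta_p)}{p\log p},\qquad
\beta=\limsup_{p\to\infty}\frac{\log(1/\delta_p)}p .
\end{equation}
These numbers lie in $[0,\infty]$. Note that $\beta<\infty$ implies $\kappa=0$, that $\kappa<1$ implies $R=\infty$, and that $R=\infty$ implies $\kappa\le1$.

We treat the two series together. Let $F(z)=\sum f_mz^m$ be either $-A_1(-z)$ or $-A_2(-z)$, and put respectively
\begin{equation}\label{par}
(\rho,\theta,\gamma)=\Bigl(\frac1\alpha,\frac\alpha2,\frac{\alpha\nu-n}2\Bigr)\qquad\text{or}\qquad(\rho,\theta,\gamma)=\Bigl(\frac12,\frac2\alpha,\frac n\alpha-\nu\Bigr).
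\end{equation}
Thus $\theta$ is irrational and $\theta m+\gamma$ equals $x_m$ or $y_m$. Let
\[
d_m=\langle\theta m+\gamma\rangle,\qquad c_m=f_m\sin\pi(\theta m+\gamma),\qquad E(z)=\sum_{m\ge0}c_mz^m .
\]
Comparison of coefficients gives the functional equation
\begin{equation}\label{fe}
e^{i\pi\gamma}F(e^{2\pi i\theta}z)-e^{-i\pi\gamma}F(z)=2iE(e^{i\pi\theta}z).
\end{equation}
The function $E$ is free of small denominators. Here and below, $N$ stands for $t^\rho$.

\begin{lemma}\label{Elemma}
There are $b\in\mathbb{R}$ and $C_0>0$ such that $c_m\sim C_0/\Gamma(m/\rho+b)$. The function $E$ is entire, and $\log E(t)=N+O(\log N)$ as $t\to+\infty$. For fixed $\sigma\in(0,\frac12)$ and all large $t$,
\begin{equation}\label{Esmall}
|E(te^{i\phi})|\le N^{-3}E(t),\qquad N^{-\sigma}\le|\phi|\le\pi .
\end{equation}
\end{lemma}

\begin{proof}
By the reflection formula, for large $m$ the number $c_m$ equals
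\[
\frac{\pi\,\Gamma(\nu+m)}{2^{\alpha m}\,m!\,\Gamma(x_m+\frac n2)\Gamma(x_m+1)}\qquad\text{or}\qquad\frac{2\pi\,\Gamma(\nu+y_m)}{\alpha\,4^m\,m!\,\Gamma(m+\frac n2)\Gamma(y_m+1)} .
\]
The duplication formula and Stirling's series show that, for a suitable $b$, the product $c_m\Gamma(m/\rho+b)$ has an asymptotic expansion in powers of $1/m$ with constant term $C_0>0$. Hence, with real constants $C_k$,
\begin{equation}\label{fact}
c_m=\sum_{k=0}^3\frac{C_k}{\Gamma(m/\rho+b+k)}+O\Bigl(\frac1{\Gamma(m/\rho+b+4)}\Bigr).
\end{equation}
We use the standard asymptotics of the Mittag-Leffler function $\mathcal M_a(z)=\sum z^m/\Gamma(m/\rho+a)$, see \cite[Chapter 4]{GKMR}. If $\rho>\frac12$ and $\frac{\pi}{2\rho}<\phi_0<\min(\pi,\frac\pi\rho)$, then $\mathcal M_a(z)=\rho z^{\rho(1-a)}e^{z^\rho}+O(1/|z|)$ for $|\arg z|\le\phi_0$, and $\mathcal M_a(z)=O(1/|z|)$ elsewhere. If $\rho=\frac12$, the first formula holds for $|\arg z|\le\pi$ with an error of at most polynomial growth. In both cases, for large $t$ and $|\phi|\le\pi$,
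\begin{equation}\label{ML}
\mathcal M_a(t)\sim\rho N^{1-a}e^N,\qquad|\mathcal M_a(te^{i\phi})|\le CN^{1-a}e^{N(1-c\phi^2)} .
\end{equation}
Summing \eqref{fact} gives $E(t)\sim C_0\rho N^{1-b}e^N$ and $|E(te^{i\phi})|\le CE(t)(e^{-cN\phi^2}+N^{-4})$.
\end{proof}

Since $2\langle x\rangle\le|\sin\pi x|\le\pi\langle x\rangle$, we have for large $m$
\begin{equation}\label{fm}
\frac{c_m}{\pi d_m}\le|f_m|\le\frac{c_m}{2d_m}.
\end{equation}
With $\lambda=m/\rho$, Stirling's formula turns this into
\begin{equation}\label{logf}
\log|f_m|=-\lambda\log(\lambda/e)+\log(1/d_m)+O(\log m).
\end{equation}
The next lemma shows that the denominators of the two series are equally small.

\begin{lemma}\label{dual}
For both choices of $F$, the numbers $R,\kappa,\beta$ are unchanged if $(p,\delta_p)$ is replaced in \eqref{inv} by $(\lambda,d_m)$ with $m\to\infty$.
\end{lemma}

\begin{proof}
We claim that for each large $m$ there is $p=\lambda+O(1)$ with $\delta_p\le Cd_m$, and for each large $p$ there is $m$ with $\lambda=p+O(1)$ and $d_m\le C\delta_p$. For $A_2$ take $p=n+2m$. For $A_1$ write $p=n+2j$ and use \eqref{xy}, choosing $j$ nearest to $x_m$ in the first case and $m$ nearest to $y_j$ in the second.

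Put $\omega_p=p^{-1}\log(1/\delta_p)$ and $\omega'_m=\lambda^{-1}\log(1/d_m)$. The first half of the claim gives $\omega'_m\le(1+O(1/p))\omega_p+O(1/p)$, and therefore also
\[
\omega'_m-\log\lambda\le(1+O(1/p))(\omega_p-\log p)+o(1).
\]
The second half gives the same inequalities with the roles exchanged. It remains to note that $\beta$, $\kappa$ and $-\log(eR)$ are the upper limits of $\omega_p$, $\omega_p/\log p$ and $\omega_p-\log p$.
\end{proof}

\section{Representation of $q_{\alpha,\nu,n}(r)$ by entire functions}

We first find where \eqref{exp} holds as an identity between convergent series.

\begin{theorem}\label{radius}
Let $\alpha\in(0,2)$ be irrational, $\nu>0$ and $n\ge1$.\\
I. The radii of convergence of $A_1$ and $A_2$ are $R^\alpha$ and $R^2$.\\
II. For $0<r<R$, the identity \eqref{exp} holds with absolutely convergent series.\\
III. If $0<R<\infty$, the circle of convergence of each series is its natural boundary.
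\end{theorem}

\begin{proof}
By \eqref{logf} and Lemma \ref{dual}, $\liminf|f_m|^{-1/\lambda}=R$. So $F$ has radius of convergence $R^{1/\rho}$, which is I. Part II follows from I and Proposition \ref{known}.

For III we use the classical rotation argument. The points of the circle of convergence across which $F$ continues analytically form an open subset $U$ of that circle. Since $E$ is entire, \eqref{fe} gives $e^{2\pi i\theta}U\subset U$. As $\theta$ is irrational, $U$ is either empty or the whole circle. The latter is impossible for a circle of convergence.
\end{proof}

Divergence of these particular series might still leave room for a different representation. We say that $q_{\alpha,\nu,n}$ \emph{can be represented in terms of entire functions} if
\begin{equation}\label{rep}
q_{\alpha,\nu,n}(r)=\sum_{i=1}^{K}r^{s_i}(\log r)^{k_i}G_i(r^{\tau_1},\dots,r^{\tau_d}),\qquad r>0,
\end{equation}
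for some real $s_i$, integers $k_i\ge0$, exponents $\tau_1,\dots,\tau_d>0$ and entire functions $G_i$ on $\mathbb{C}^d$. All the representations in \cite{LT} have this form.

\begin{theorem}\label{criterion}
Let $\alpha\in(0,2)$, $\nu>0$ and $n\ge1$. Then $q_{\alpha,\nu,n}$ can be represented in terms of entire functions if and only if $\alpha$ is rational, or $\alpha$ is irrational and $R=\infty$.
\end{theorem}

\begin{proof}
For rational $\alpha$ and every $\nu$, a representation is given in \cite[Propositions 4.2--4.4]{LT}. Let $\alpha$ be irrational. If $R=\infty$, apply Theorem \ref{radius}.

Conversely, assume \eqref{rep}. Expanding the $G_i$ and collecting like terms, we obtain $q_{\alpha,\nu,n}(r)=\sum g_{s,k}r^s(\log r)^k$. Here $k$ is bounded, only finitely many exponents $s$ lie below any given bound, and $\sum|g_{s,k}|r^s<\infty$ for every $r>0$. Such a series is an asymptotic expansion of its sum as $r\to0$. Expansions in the scale $r^s(\log r)^k$ are unique, so it agrees with the one given by \eqref{exp}. For large $j$, the exponent $2j$ differs from all the exponents $2x_l$ contributed by $A_1$. Hence the $j$th coefficient of $A_2$ is $2^n\pi^{n/2}\Gamma(\nu)g_{2j,0}$. Thus $A_2$ is entire, and $R=\infty$ by Theorem \ref{radius}.
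\end{proof}

A convenient sufficient condition for $\beta=0$, and hence for $R=\infty$, is
\begin{equation}\label{D}
\delta_p\ge p^{-B}\qquad\text{for some $B>0$ and all large $p$.}
\end{equation}

\begin{corollary}\label{cases}
For irrational $\alpha$ and every $n$, condition \eqref{D} holds, and so $A_1,A_2$ are entire and \eqref{exp} is valid for all $r>0$, in the following cases.\\
I. $\nu$ is rational and $\alpha$ is not a Liouville number.\\
II. $\alpha$ and $\nu$ are algebraic.\\
III. $\nu$ is arbitrary and $\alpha$ lies outside a null set depending on $\nu$.\\
IV. $\alpha$ is arbitrary and $\nu$ lies outside a null set depending on $\alpha$.
\end{corollary}

\begin{proof}
In case I, if $k$ is the denominator of $\nu$, then $k\delta_p\ge\langle kp/\alpha\rangle$, and $1/\alpha$ is not a Liouville number. In case II, $\delta_p$ lies in a fixed number field, has bounded denominator, and has conjugates of size $O(p)$. When it is not zero, its norm is bounded away from zero, which gives \eqref{D}. Cases III and IV follow from the Borel--Cantelli lemma with $B=2$.
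\end{proof}

Case I is the result of \cite[Proposition 4.5]{LT}.

\section{Growth and zeros of the entire functions}

In this section $\alpha$ is irrational and $R=\infty$. We write $M(t)=\max_{|z|=t}|F(z)|$. For an arc $I$ of angular length $|I|>0$, let $Z(t,I)$ be the number of zeros of $F$, with multiplicity, such that $0<|z|\le t$ and $\arg z\in I$. For the full circle we write $Z(t)$. The results on $M$ and $Z$ are invariant under rotation, so they apply equally to $A_1$ with $\rho=1/\alpha$ and to $A_2$ with $\rho=1/2$.

\subsection{The maximum modulus}
Taking $z=te^{-i\pi\theta}$ in \eqref{fe}, we get
\begin{equation}\label{low}
M(t)\ge E(t)=e^{N+O(\log N)}.
\end{equation}
The same equation spreads the maximum around the circle.

\begin{lemma}\label{orbit}
Fix $\sigma\in(0,\frac12)$ and let $t$ be large. Suppose that $K\le N$ is a positive integer and that $\langle k\theta\rangle\ge N^{-\sigma}$ for $1\le k<K$. Then there is a point $z$ with $|z|=t$ such that
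\[
|F(e^{2\pi ik\theta}z)|\ge(1-1/N)M(t),\qquad0\le k<K .
\]
\end{lemma}

\begin{proof}
Let $|z_0|=t$ and $|F(z_0)|=M(t)$. For $k\in\mathbb{Z}$ put $z_k=e^{2\pi ik\theta}z_0$. Call the step from $k$ to $k+1$ bad if $|\arg(e^{i\pi\theta}z_k)|<N^{-\sigma}$. By \eqref{fe}, \eqref{Esmall} and \eqref{low}, any other step changes $|F(z_k)|$ by at most $2N^{-3}M(t)$. By hypothesis, the indices of two bad steps differ by at least $K$. So $0$ belongs to a block of $K$ consecutive integers with no bad step inside it. On this block $|F(z_k)|\ge(1-2KN^{-3})M(t)$.
\end{proof}

\begin{proposition}\label{growth}
Let $\alpha$ be irrational and $R=\infty$. The order of $F$ is $\rho/(1-\kappa)$, which is infinite if $\kappa=1$, and
\[
\limsup_{t\to\infty}t^{-\rho}\log M(t)=e^\beta .
\]
Moreover, $\sup_{\phi\in I}|F(te^{i\phi})|\sim M(t)$ as $t\to\infty$, for every arc $I$.
\end{proposition}

\begin{proof}
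The order is $\limsup m\log m/\log(1/|f_m|)$, and the displayed upper limit is $(e\rho)^{-1}\limsup m|f_m|^{\rho/m}$, see \cite[Chapter I]{Lev}. Insert \eqref{logf} and use Lemma \ref{dual}. For the last assertion, apply Lemma \ref{orbit} with a fixed $K$ so large that every translate of $\{2\pi k\theta:0\le k<K\}$ meets $I$ modulo $2\pi$.
\end{proof}

\subsection{Zeros in the case of finite order}
To locate zeros we need the mean of $\log|F|$. Put
\[
J(t)=\frac1{2\pi}\int_0^{2\pi}\log|F(te^{i\phi})|\,d\phi,\qquad D(t)=\log M(t)-J(t)\ge0 .
\]
By Jensen's formula, $J$ is nondecreasing. The following estimate is the main step. It has no exceptional radii, and it holds even where $\log M(t)$ is much larger than $t^\rho$.

\begin{proposition}\label{mean}
If $\alpha$ is irrational and $\kappa<1$, then
\[
D(t)=o(t^\rho)\quad\text{as }t\to\infty,\qquad\text{and}\qquad\liminf_{t\to\infty}t^{-\rho}\log M(t)=1 .
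\]
\end{proposition}

\begin{proof}
Fix $\varepsilon\in(0,\frac12)$ and let $t$ be large. Constants may depend on $\varepsilon$. We distinguish two kinds of radii.

\smallskip
\emph{Case A: $\log M(t)\le(1+3\varepsilon)N$.}
Let $\mathcal P$ be the Poisson kernel of the unit disc at radius $1-\varepsilon$, normalized to have mean $1$. By Weyl's equidistribution theorem there is $K=K(\varepsilon)$ with $K^{-1}\sum_{k=0}^{K-1}\mathcal P(\phi-2\pi k\theta)\ge\frac12$ for all $\phi$. The function $\log M(t)-\log|F|$ is superharmonic, and nonnegative for $|z|\le t$. In that disc it majorizes the Poisson integral of its boundary values. We average this inequality over the $K$ points supplied by Lemma \ref{orbit} on the circle of radius $(1-\varepsilon)t$. With \eqref{low}, this gives
\begin{equation}\label{caseA}
\tfrac12D(t)\le\log M(t)-\log M((1-\varepsilon)t)+1\le\bigl(1+3\varepsilon-(1-\varepsilon)^\rho+o(1)\bigr)N .
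\end{equation}

\smallskip
\emph{Case B: $\log M(t)>(1+3\varepsilon)N$.}
We shall show that only $O(\log N)$ terms of the series matter, and deduce that $D(t)=O(\log^2N)$.

Since $F$ has finite order, there is a constant $a\ge1$ such that, with $L=\lceil N^a\rceil$, we have $\sum_{m>L}|f_m|t^m\le2^{-L}M(2t)\le1$. Let
\[
S=S(t)=\{m\le L:\ |f_m|t^m\ge e^{-\varepsilon N}M(t)\},\qquad P(z)=\sum_{m\in S}f_mz^m .
\]
Then
\begin{equation}\label{FP}
|F(z)-P(z)|\le(L+2)e^{-\varepsilon N}M(t),\qquad|z|\le t .
\end{equation}
Every maximal term $|f_m|t^m$ is at least $M(t)/(L+2)$, so its index lies in $S$. Also $\min S\to\infty$ as $t\to\infty$. For $m\in S$ we have $c_mt^m\le2E(t)$, because all but finitely many coefficients of $E$ are positive. Hence \eqref{fm} gives
\begin{equation}\label{res}
d_m\le e^{\varepsilon N}E(t)/M(t)\le e^{-\varepsilon N},\qquad m\in S .
\end{equation}

\emph{Step 1: distinct elements of $S$ differ by at least $cN/\log N$.}
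Let $m,m+g\in S$ with $g\ge1$. By \eqref{res}, $\langle g\theta\rangle\le2e^{-\varepsilon N}$. Since $\theta$ is irrational, $g$ is large when $t$ is. Choose $m'\equiv m\pmod g$ with $g\le m'<2g$. Then $d_{m'}\le(2L+1)e^{-\varepsilon N}$. On the other hand, Lemma \ref{dual} and $\kappa<1$ give $\log(1/d_{m'})\le Cg\log g\le Cg\log L$. Therefore $g\ge cN/\log N$.

\emph{Step 2: $S$ has $O(\log N)$ elements.}
We may assume that $S$ has at least three elements. Write $\theta m+\gamma=k_m+\xi_m$ with $k_m\in\mathbb{Z}$ and $|\xi_m|=d_m$. For any three elements of $S$, the determinant with rows $(1,m,k_m)$ is an integer. Up to sign it equals the determinant with rows $(1,m,\xi_m)$, whose modulus is at most $3Le^{-\varepsilon N}<1$. So both vanish, and $\xi_m$ is an affine function of $m$ on $S$. Let $w$ be its slope, let $m^*$ minimize $d_m$ on $S$, and put $S'=S\setminus\{m^*\}$. For $m'\in S'$ we have $|w|\le|\xi_{m'}-\xi_{m^*}|\le2d_{m'}$. Consequently
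\[
d_m\le d_{m'}+L|w|\le3Ld_{m'},\qquad m,m'\in S' .
\]
By Lemma \ref{Elemma}, $c_{m+1}/c_m\sim(m/\rho)^{-1/\rho}$. So there is a constant $C'$ such that $tc_{m+1}/c_m\le1/e$ for $m\ge C'N$. If $m,m'\in S'$ and $C'N\le m<m'$, then \eqref{fm} and Cauchy's inequality give
\[
e^{-\varepsilon N}M(t)\le|f_{m'}|t^{m'}\le\tfrac{3\pi}2Le^{m-m'}|f_m|t^m\le5Le^{m-m'}M(t).
\]
Hence $m'-m\le N$. Thus $S'$ is covered by two intervals of length $O(N)$, and Step 1 gives the claim.

\emph{Step 3: a circle on which $F$ is large.}
We eliminate terms by differentiation, a device familiar from proofs of Tur\'an-type inequalities \cite{Naz}. Enumerate $S$ as $m_1,\dots,m_k$, where $m_k$ is the index of a maximal term. Put $P_1=P$ and $P_{i+1}=zP_i'-m_iP_i$ for $i<k$. These are nonzero polynomials of degree at most $L$, and
\[
P_k(z)=f_{m_k}z^{m_k}\prod_{i<k}(m_k-m_i).
\]
Together they have at most $L^2$ zeros. So there is $s\in[(1-1/L)t,t]$ at distance at least $t/(4L^3)$ from the modulus of each of these zeros. On $|z|=s$,
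\[
|P_{i+1}/P_i|\le|zP_i'/P_i|+L\le5L^4,\qquad|P_k|\ge|f_{m_k}|s^{m_k}\ge\frac{M(t)}{4(L+2)} .
\]
Since $k$ and $\log L$ are $O(\log N)$, it follows that $|P|\ge M(t)e^{-C\log^2N}$ on this circle. By \eqref{FP}, $|F|\ge|P|/2$ there. Therefore
\begin{equation}\label{caseB}
D(t)\le\log M(t)-J(s)=O(\log^2N).
\end{equation}
As $\varepsilon$ is arbitrary, \eqref{caseA} and \eqref{caseB} prove that $D(t)=o(N)$.

\smallskip
The lower limit in the proposition is at least $1$ by \eqref{low}. Suppose that it is larger. Then, for some $\varepsilon$, Case B holds for all large $t$. Let $l_1<l_2<\cdots$ be the successive values of the central index of $F$, so that $|f_{l_i}|t^{l_i}$ is a maximal term for $t_i\le t\le t_{i+1}$, where $t_i\uparrow\infty$. For large $i$ we have $l_i\in S(t_i)\cap S(t_{i+1})$ and $|f_{l_i}|\le1$. Hence
\[
l_i\le t_i^C,\qquad d_{l_i}\le\exp(-\varepsilon t_i^\rho),\qquad t_{i+1}^\rho\le l_i\log t_{i+1}.
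\]
It follows that $t_{i+1}$, and then $l_{i+1}$ and $l_{i+2}$, are bounded by a fixed power of $t_i$. The determinant argument of Step 2 now shows that, for large $i$, any three consecutive lattice points $(l_i,k_{l_i})$ are collinear. So all but finitely many of them lie on one line, whose slope is rational. That slope is $\lim k_{l_i}/l_i=\theta$, a contradiction.
\end{proof}

\begin{theorem}\label{zeros}
Let $\alpha$ be irrational and $\kappa<1$, so that $A_1$ and $A_2$ are entire of finite order. Then, for every arc $I$,
\begin{equation}\label{equi}
\int_0^t\frac{Z(s,I)}s\,ds\sim\frac{|I|}{2\pi}\log M(t)\qquad\text{as }t\to\infty .
\end{equation}
Moreover, the following statements are equivalent.\\
I. $\beta=0$.\\
II. $Z(t,I)\sim\frac{|I|}{2\pi}\rho t^\rho$ for every arc $I$.\\
III. $Z(t)\sim ct^{\rho'}$ for some $c,\rho'>0$.
\end{theorem}

\begin{proof}
We use the Fourier coefficients of $\log|F|$, as in the method of Rubel and Taylor \cite{RT}. For $k\in\mathbb{Z}$ put
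\[
u_k(x)=\frac1{2\pi}\int_0^{2\pi}e^{-ik\phi}\log|F(e^{x+i\phi})|\,d\phi,\qquad W_k(x)=\sum_\zeta e^{-ik\arg\zeta}(x-\log|\zeta|)^+,
\]
where $\zeta$ runs through the nonzero zeros of $F$. Since $\frac1{2\pi}\Delta\log|F|$ is the counting measure of the zeros, $u_k''-k^2u_k=W_k''$ in the sense of distributions. Thus, for $x\ge1$,
\[
W_k(x)=u_k(x)-k^2\int_0^x(x-y)u_k(y)\,dy+O(x).
\]
For $k\ne0$ we have $|u_k(x)|\le D(e^x)$, so Proposition \ref{mean} gives $W_k(x)=o(e^{\rho x})$. It also gives $W_0(x)=\log M(e^x)+o(e^{\rho x})$. By \eqref{low}, $W_0(x)\sim\log M(e^x)$ and $W_k/W_0\to0$ for $k\neq0$. Weyl's criterion now yields \eqref{equi}.

If $\beta=0$, then $\log M(t)\sim t^\rho$ by Proposition \ref{growth} and \eqref{low}. Since $Z(t,I)$ is monotone, the relation \eqref{equi} may be differentiated, and II follows. Clearly II implies III. If III holds, then $\log M(t)\sim(c/\rho')t^{\rho'}$ by \eqref{equi}. The lower limit in Proposition \ref{mean} forces $\rho'=c=\rho$, and Proposition \ref{growth} gives $e^\beta=1$.
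\end{proof}

\subsection{An error term}
Recall that the irrationality exponent $\mu\ge2$ of $\alpha$ is the supremum of the $s$ for which $|\alpha-j/k|<k^{-s}$ has infinitely many solutions. It is finite exactly when $\alpha$ is not a Liouville number.

\begin{theorem}\label{error}
Suppose that $\alpha$ is irrational with finite irrationality exponent $\mu$, and that \eqref{D} holds. Then for $0<\eta<1/(2\mu-2)$, uniformly in the arc $I$,
\[
Z(t,I)=\frac{|I|}{2\pi}\rho t^\rho+O\bigl(t^{\rho(1-\eta)}\bigr)\qquad\text{as }t\to\infty .
\]
\end{theorem}

\begin{proof}
Put $v(z)=\log|F(z)|-|z|^\rho$ and $h=N^{-\eta}$. Since $\eta<\frac12$, we have $\log N=O(h^2N)$. By \eqref{D} and the proof of Lemma \ref{dual}, $d_m\ge cm^{-B}$ for large $m$. Hence $|f_m|\le C/\Gamma(m/\rho+b-B)$ for large $m$, and \eqref{ML} gives
\begin{equation}\label{vup}
v(z)\le C\log|z|\qquad\text{for large }|z| .
\end{equation}

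Choose $\sigma<\frac12$ and $\mu'>\mu$ with $\eta<\sigma/(\mu'-1)$. Let $Q$ and $Q'$ be the consecutive denominators of convergents of $\theta$ with $Q\le N^\sigma/2<Q'$. We use standard properties of convergents \cite{Khi}. As $\theta$ also has irrationality exponent $\mu$, we have $Q'\le Q^{\mu'-1}$, and so $Q\ge4\pi/h$, for large $t$. Further, $\langle k\theta\rangle\ge1/(2Q)\ge N^{-\sigma}$ for $1\le k<Q$, and every point of $\mathbb{R}/\mathbb{Z}$ is within $2/Q$ of some $k\theta$ with $0\le k<Q$. By Lemma \ref{orbit} and \eqref{low}, every $z$ with $|z|=t$ is therefore within $ht$ of a point $z'$ with $|z'|=t$ and $v(z')\ge-C\log N$.

On the disc with centre $z'$ and radius $2ht$, the mean of $\log|F|$ is at least $\log|F(z')|$, and the mean of $|\cdot|^\rho$ is $N+O(h^2N)$. So the mean of $v$ there is at least $-Ch^2N$. Together with \eqref{vup}, this gives
\begin{equation}\label{L1}
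\int_{|\zeta-z|<ht}|v(\zeta)|\,d^2\zeta\le C(ht)^2h^2N,\qquad|z|=t .
\end{equation}

Let $\Omega=\{t/2<|z|\le t,\ \arg z\in I\}$. Choose smooth functions $\chi_\pm$ with $0\le\chi_-\le\mathbf 1_\Omega\le\chi_+\le1$ and $|\Delta\chi_\pm|\le C(ht)^{-2}$, which agree with $\mathbf 1_\Omega$ outside the $ht$-neighbourhood of $\partial\Omega$. That neighbourhood is covered by $O(1/h)$ discs of the kind occurring in \eqref{L1}, with centres of modulus comparable to $t$. Hence
\begin{align*}
\sum_{F(\zeta)=0}\chi_\pm(\zeta)&=\frac1{2\pi}\int\chi_\pm\,\rho^2|z|^{\rho-2}\,d^2z+\frac1{2\pi}\int v\,\Delta\chi_\pm\,d^2z\\
&=\frac{|I|}{2\pi}\rho\bigl(t^\rho-(t/2)^\rho\bigr)+O(hN).
\end{align*}
The number of zeros in $\Omega$ lies between these two sums. Adding the estimates for $t,t/2,t/4,\dots$ completes the proof.
\end{proof}

Theorem \ref{error} covers every case with irrational $\alpha$ in which a representation was obtained in \cite{LT}. We have $\mu=2$ for almost all $\alpha$ and, by Roth's theorem, for all algebraic irrational $\alpha$. By Corollary \ref{cases}, the error is thus $O(t^{\rho/2+\varepsilon})$ for every $\varepsilon>0$ when $\alpha$ and $\nu$ are algebraic, and also for each $\nu$ and almost all $\alpha$.

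\section{The exceptional parameters}

We now show that all the behaviours described above occur. Fix $n$. We either fix $\nu$ and take $x=1/\alpha$ as the free parameter, or fix an irrational $\alpha$ and take $x=\nu$. In both situations $\delta_p=\delta_p(x)$ is a $p$-Lipschitz function of $x$, and for every $p_0$ the zeros of the functions $\delta_p$ with $p\ge p_0$ are dense.

\begin{lemma}\label{exact}
Let $\psi(p)>0$ for large $p$, with $\limsup\psi(p+2)/\psi(p)<1$. Every interval contains uncountably many $x$ such that $\delta_p(x)\ge\psi(p)$ for all large $p$, and $\delta_p(x)<p^2\psi(p)$ for infinitely many $p$.
\end{lemma}

\begin{proof}
Let $V$ be a compact interval and $B_p=\{x\in V:\delta_p(x)<\psi(p)\}$. This is a finite union of intervals, of total length at most $C\psi(p)$. Choose $p_0$ so that the compact nowhere dense set $X=V\setminus\bigcup_{p\ge p_0}B_p$ has positive measure. The support $Y\subset X$ of Lebesgue measure restricted to $X$ is a nonempty perfect set. By Baire's theorem, it suffices to show that for every large $p_1$ the relatively open set
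\[
\{x\in Y:\ \delta_p(x)<p^2\psi(p)\text{ for some }p\ge p_1\}
\]
is dense in $Y$.

Let $U$ be an open interval meeting $Y$. The set $(U\cap V)\setminus\bigcup_{p_0\le p<p_1}B_p$ is a finite union of intervals and contains the infinite set $U\cap Y$. One of these intervals contains two points of $Y$. It therefore contains points $x'<x''$ of $Y$ with no point of $Y$ between them. Up to a null set, $(x',x'')$ is covered by the sets $B_p$ with $p\ge p_1$. Let $p\ge p_1$ be the least index for which $B_p$ meets $(x',x'')$. Then $x''-x'\le C\sum_{p'\ge p}\psi(p')\le C\psi(p)$. Hence $\delta_p(x')\le(1+Cp)\psi(p)<p^2\psi(p)$.
\end{proof}

\begin{proposition}\label{values}
Fix $n$. Either fix $\nu>0$ and let $\alpha\in(0,2)$ vary over irrational numbers, or fix an irrational $\alpha\in(0,2)$ and let $\nu>0$ vary. Each of the following occurs for uncountably many values of the free parameter in every interval.\\
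I. $R$ equals a prescribed number in $[0,\infty)$.\\
II. $R=\infty$ and $\kappa$ equals a prescribed number in $(0,1]$.\\
III. $R=\infty$, $\kappa=0$ and $\beta$ equals a prescribed number in $[0,\infty]$.
\end{proposition}

\begin{proof}
We apply Lemma \ref{exact} and discard rational $\alpha$. The factor $p^2$ does not affect \eqref{inv}. For I take $\psi(p)=(eR/p)^p$ if $R>0$, and $p^{-2p}$ if $R=0$. For II take $p^{-\kappa p}$ if $\kappa<1$, and $(p^{-1}\log p)^p$ if $\kappa=1$. For III take $e^{-\beta p}$ if $0<\beta<\infty$, and $(\log p)^{-p}$ if $\beta=\infty$. The value $\beta=0$ is covered by Corollary \ref{cases}.
\end{proof}

For fixed rational $\nu$, the density of the set of $\alpha$ with $R=0$ is \cite[Proposition 4.6]{LT}, which extends results of \cite{Ost,ErdO}. Proposition \ref{values} shows that no condition on an irrational $\alpha$ alone can guarantee a representation for all $\nu$. Even for $\alpha=\sqrt2$, it fails for a dense set of $\nu$.

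Next we measure the exceptional set. Let $\mathcal H_s$ be the Hausdorff measure whose gauge function, for small $u$, is
\[
g_s(u)=\Bigl(\log\frac1u\Bigr)^{-2}\Bigl(\log\log\frac1u\Bigr)^s .
\]

\begin{proposition}\label{haus}
Fix $n$ and $\nu$, and let $\mathcal E$ be the set of $\alpha\in(0,2)$ for which $q_{\alpha,\nu,n}$ cannot be represented in terms of entire functions. For every nonempty open interval $U\subset(0,2)$, the measure $\mathcal H_s(\mathcal E\cap U)$ is $0$ if $s<1$ and $\infty$ if $s\ge1$.
\end{proposition}

\begin{proof}
We may work with $x=1/\alpha$ in a compact interval, since this change of variable is locally bi-Lipschitz and $g_s(2u)\le Cg_s(u)$. For fixed $a>0$ we have $g_s(p^{-ap})\asymp p^{-2}(\log p)^{s-2}$.

If $R<\infty$, then $\delta_p(x)<p^{-p/2}$ for infinitely many $p$. For each $p$, this inequality defines $O(p)$ intervals of length at most $p^{-p/2}$. Since $\sum p\,g_s(p^{-p/2})<\infty$ for $s<1$, the first assertion follows from Theorem \ref{criterion}.

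For $s\ge1$ we use two known results. The first is a special case of a theorem of Schmidt \cite[Theorem 1]{Sch}: if $\psi$ is positive and nonincreasing and $\sum_j\psi(j)=\infty$, then for almost all $x$ the inequality $\langle(n+2j)x-\nu\rangle<\psi(j)$ has infinitely many solutions. The second is the mass transference principle \cite[Theorem 2]{BV}. Let $g$ be a gauge function such that $g(u)/u$ increases to $\infty$ as $u\downarrow0$, and let $r_i\to0$. If almost every real number lies in infinitely many of the intervals $|x-a_i|\le g(r_i)$, then the set of points lying in infinitely many of the intervals $|x-a_i|\le r_i$ has infinite Hausdorff $g$-measure in every interval.

Take the centres $(\nu+l)/p$, with $p$ large and $|l|\le p^2$, and the radii $p^{-2p}$. Since $p\,g_s(p^{-2p})\ge c/(p\log p)$, Schmidt's theorem verifies the hypothesis of the principle. Hence the set of $x$ with $\delta_p(x)\le p^{1-2p}$ for infinitely many $p$ has infinite $\mathcal H_s$-measure in every interval. Its irrational points have $R=0$.
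\end{proof}

By \eqref{inv}, $R$ depends on $n$ only through its parity. This dependence is already visible for the ordinary multivariate Linnik density.

\begin{proposition}
Let $k_1=3$, $k_{i+1}=3^{k_i^2}$ and $\alpha=2\sum_{i\ge1}1/k_i$. Then $q_{\alpha,1,n}$ can be represented in terms of entire functions if and only if $n$ is odd.
\end{proposition}

\begin{proof}
The $i$th partial sum is $a_i/k_i$ with $a_i$ even, and $0<\alpha-a_i/k_i<3/k_{i+1}$. So $\alpha\in(\frac23,1)$ is a Liouville number. For even $n$ take $p=a_i<k_i$. Then $\delta_p\le5k_i3^{-k_i^2}$, and hence $R=0$.

For odd $n$, let $p$ be large and odd, and let $k$ be the integer nearest to $p/\alpha$. Let $i$ be the least index with $6kk_i\le k_{i+1}$. Then $k>k_i/(6k_{i-1})\ge k_i^{1/2}$. The integer $a_ik-pk_i$ is odd, so
\[
\delta_p\ge|\alpha k-p|\ge\frac1{k_i}-\frac{3k}{k_{i+1}}\ge\frac1{2k_i}\ge\frac1{2k^2}.
\]
Thus \eqref{D} holds and $R=\infty$. Both assertions now follow from Theorem \ref{criterion}.
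\end{proof}

\begin{thebibliography}{99}

\bibitem{And} D. N. Anderson, \emph{A multivariate Linnik distribution}, Statist. Probab. Lett. \textbf{14} (1992), 333--336.

\bibitem{BBS} J. Benatar, A. Borichev and M. Sodin, \emph{Zero distribution of power series and binary correlation of coefficients}, arXiv:2104.04812.

\bibitem{BV} V. Beresnevich and S. Velani, \emph{A mass transference principle and the Duffin--Schaeffer conjecture for Hausdorff measures}, Ann. of Math. \textbf{164} (2006), 971--992.

\bibitem{BNS} A. Borichev, A. Nishry and M. Sodin, \emph{Entire functions of exponential type represented by pseudo-random and random Taylor series}, J. Anal. Math. \textbf{133} (2017), 361--396.

\bibitem{CDDM} M. Costabel, M. Dalla Riva, M. Dauge and P. Musolino, \emph{Converging expansions for Lipschitz self-similar perforations of a plane sector}, arXiv:1703.01124.

\bibitem{DLPS} K. A. Driver, D. S. Lubinsky, G. Petruska and P. Sarnak, \emph{Irregular distribution of $\{n\beta\}$, $n=1,2,3,\dots$, quadrature of singular integrands, and curious basic hypergeometric series}, Indag. Math. (N.S.) \textbf{2} (1991), 469--481.

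\bibitem{Erd} M. B. Erdo\u gan, \emph{Analytic and asymptotic properties of non-symmetric Linnik's probability densities}, J. Fourier Anal. Appl. \textbf{5} (1999), 523--544.

\bibitem{ErdO} M. B. Erdo\u gan and I. V. Ostrovskii, \emph{Analytic and asymptotic properties of generalized Linnik probability densities}, J. Math. Anal. Appl. \textbf{217} (1998), 555--578.

\bibitem{EO} A. Eremenko and I. Ostrovskii, \emph{On the ``pits effect'' of Littlewood and Offord}, Bull. London Math. Soc. \textbf{39} (2007), 929--939.

\bibitem{GS} T. Gneiting and M. Schlather, \emph{Stochastic models that separate fractal dimension and the Hurst effect}, SIAM Rev. \textbf{46} (2004), 269--282.

\bibitem{GKMR} R. Gorenflo, A. A. Kilbas, F. Mainardi and S. V. Rogosin, \emph{Mittag-Leffler Functions, Related Topics and Applications}, Springer, 2014.

\bibitem{HL} G. H. Hardy and J. E. Littlewood, \emph{Notes on the theory of series XXIV: A curious power-series}, Proc. Cambridge Philos. Soc. \textbf{42} (1946), 85--90.

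\bibitem{HK} F. Hubalek and A. Kuznetsov, \emph{A convergent series representation for the density of the supremum of a stable process}, Electron. Commun. Probab. \textbf{16} (2011), 84--95.

\bibitem{Khi} A. Ya. Khinchin, \emph{Continued Fractions}, University of Chicago Press, 1964.

\bibitem{KOH} S. Kotz, I. V. Ostrovskii and A. Hayfavi, \emph{Analytic and asymptotic properties of Linnik's probability densities I, II}, J. Math. Anal. Appl. \textbf{193} (1995), 353--371, 497--521.

\bibitem{Lev} B. Ya. Levin, \emph{Distribution of Zeros of Entire Functions}, revised edition, Amer. Math. Soc., 1980.

\bibitem{LT} S. C. Lim and L. P. Teo, \emph{Analytic and asymptotic properties of multivariate generalized Linnik's probability densities}, J. Fourier Anal. Appl. \textbf{16} (2010), 715--747. Statement numbers refer to arXiv:0903.5344.

\bibitem{Lin} Yu. V. Linnik, \emph{Linear forms and statistical criteria I, II}, Ukrain. Mat. Zh. \textbf{5} (1953), 207--243, 247--290.

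\bibitem{Naz} F. L. Nazarov, \emph{Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type}, St. Petersburg Math. J. \textbf{5} (1994), 663--717.

\bibitem{Ost} I. V. Ostrovskii, \emph{Analytic and asymptotic properties of multivariate Linnik's distribution}, Mat. Fiz. Anal. Geom. \textbf{2} (1995), 436--455.

\bibitem{Pak} A. G. Pakes, \emph{A characterization of gamma mixtures of stable laws motivated by limit theorems}, Statist. Neerlandica \textbf{46} (1992), 209--218.

\bibitem{RT} L. A. Rubel and B. A. Taylor, \emph{A Fourier series method for meromorphic and entire functions}, Bull. Soc. Math. France \textbf{96} (1968), 53--96.

\bibitem{Sch} W. M. Schmidt, \emph{Metrical theorems on fractional parts of sequences}, Trans. Amer. Math. Soc. \textbf{110} (1964), 493--518.

\end{thebibliography}
\end{document}
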